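# Bandit Learning with One Query Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of finding a near-optimal action when the reward function lies in a known class. Brukhim, Pacchiano, Dudík and Schapire (2025) constructed a class of query complexity two that has efficient consistency, online estimation and maximization algorithms, but has no polynomial-time learner unless RP = NP. We ask whether NP is the full extent of the difficulty.

It is not. We construct a class with the same three efficient procedures whose query complexity is *one*, and whose functions have $L$-bit descriptions that can be recognized and evaluated efficiently. Any polynomial-time learner for this class again implies RP = NP. A polynomial-time learner making at most $L^{1-\gamma}$ queries implies BPP = PSPACE, where $\gamma>0$ is an arbitrarily small constant. No oracle in the polynomial hierarchy helps such a learner, unless the hierarchy equals PSPACE.

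Both assumptions are necessary, and the exponent is optimal. For efficiently described classes of query complexity $q$, an NP oracle permits learning with $O(qL)$ queries, and a PSPACE oracle permits learning with $q$. We also treat Gaussian noise and regret, and show that hardness is unconditional if descriptions need not be recognizable.

## 1 Introduction

In supervised learning, there is a simple route from statistical to computational efficiency. Empirical risk minimization (ERM) has nearly optimal sample complexity for binary classification, and for any efficiently described class it can be carried out with an NP oracle.

The picture for *bandit learning* is less clear. Here a learner queries an unknown reward function from a known class $\mathcal F\subseteq[0,1]^{\mathcal A}$ and must return a near-optimal action. Brukhim et al. (2025) showed that efficient ERM, online estimation and maximization do not yield an efficient learner unless RP = NP, even when two queries suffice. Their class conceals a satisfiability problem, so a learner with a SAT solver attains its query complexity exactly. This leaves open whether a stronger primitive, such as optimistic planning or posterior sampling, could play the role of ERM. We therefore ask:

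> How much computation is needed to come close to the query complexity of a class, when that complexity is *bounded*?

We first note that the question is meaningful only for classes whose members can be recognized. Without this requirement, the hardness theorem of Brukhim et al. holds with one query and with no complexity assumption (Theorem 1). We therefore focus on *explicit* classes, whose functions have $L$-bit names that can be recognized, evaluated and maximized in polynomial time.

Our main result is that the answer for explicit classes is PSPACE, already at query complexity one (Theorem 2). Together with matching upper bounds (Theorem 5), it gives the following picture for a single family of classes.

| Queries allowed | A polynomial-time learner exists if and only if |
|---|---|
| any budget from $1$ to $L^{1-\gamma}$ | BPP = PSPACE |
| at least $CL$, for a suitable constant $C$ | RP = NP |

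The hardness in the first row persists against every oracle in the polynomial hierarchy PH, unless PH = PSPACE. This covers exact least-squares regression, optimistic planning, and uniform sampling from the version space.

One might expect a single query to correspond to a bounded number of quantifiers, and for learners that never err this is true. A learner with a small failure probability, however, chooses its query at random. Its behavior on different observations is then tied together by one linear constraint for each function in the class. We arrange for these constraints to say that the learner's behavior certifies the soundness of an interactive proof. A direct product argument shows that many additional queries do not let the learner avoid producing this certificate.

Finally, we extend the hardness to Gaussian noise of constant variance. We also obtain a class whose optimal regret is constant, while efficient algorithms incur linear regret at horizon $L^{1-\gamma}$.

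### 1.1 Related work

Bandit learnability of arbitrary classes has been studied by Amin et al. (2011), Hanneke and Yang (2023), and Hanneke and Wang (2025). On the computational side, the closest work is Brukhim et al. (2025). We borrow two devices from their construction: encoding a string in a reward, and adding uninformative functions against which a learner can be simulated. Their result inspired NP-hardness results for exploration design (Qin and Zhang, 2026). Other hardness results concern robust bandits (Kosoy and Pathak, 2026) and reinforcement learning with regression oracles (Golowich et al., 2024).

PSPACE-hardness is known for partially observed control (Papadimitriou and Tsitsiklis, 1987) and for the decision tree complexity of a circuit (Loff and Milovanov, 2025). Those reductions use a number of adaptive steps that grows with the instance. Nearer to our argument are the one-round protocols for PSPACE with competing provers (Feige and Kilian, 1997) and with no-signaling provers (Ito et al., 2009). The idea of checking a long interaction through one random local view comes from that line of work. Our setting requires in addition that the check withstand a learner who adaptively collects many views.

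For this we use a threshold direct product lemma in the spirit of Impagliazzo et al. (2009). We prove the version we need by the simulation method of Trevisan et al. (2009), with a calibration step as in Gopalan et al. (2023). Marcussen et al. (2025) treat product distributions in a related way. The use of the minimax theorem follows Nisan's proof of the hard-core lemma (Impagliazzo, 1995).

Our upper bounds adapt known methods and are included to establish tightness. The first combines the greedy algorithm of Amin et al. (2011) with the NP-oracle technique of Bshouty et al. (1996); see also Hellerstein et al. (1996). The second uses multiplicative weights (Freund and Schapire, 1999).

## 2 Query complexity and efficient learning

Let $\mathcal F\subseteq[0,1]^{\mathcal A}$ be finite and let $f\in\mathcal F$ be unknown. A query $a\in\mathcal A$ returns $f(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise. An action is *$\epsilon$-optimal* if its value is at least $\max f-\epsilon$. The query complexity $\mathrm{QC}^\sigma_{\epsilon,\delta}(\mathcal F)$ is the least number of queries with which a randomized algorithm outputs an $\epsilon$-optimal action with probability at least $1-\delta$, for every $f\in\mathcal F$. We take $\sigma=0$ except in Section 6.1.

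We consider families $(\mathcal F_n)$ in which actions are strings of length $\mathrm{poly}(n)$ and each function has one or more *names* $\theta\in\{0,1\}^L$. We call $L=L(n)\le\mathrm{poly}(n)$ the *description length*.

An algorithm *learns* the family if, for all large $n$ and all $f\in\mathcal F_n$, it outputs a $1/10$-optimal action with probability at least $1/2$. Its bounds on time and queries must hold for every $f\in\mathcal F_n$. An oracle is a fixed language, and oracle calls do not count as queries.

The following procedures are those considered by Brukhim et al. (2025).

- A **consistency (ERM) algorithm** receives pairs $(a_i,f(a_i))$ for some $f\in\mathcal F_n$ and names a member of $\mathcal F_n$ that agrees with them.
- An **online estimation algorithm** names $\hat f_t\in\mathcal F_n$ after seeing the first $t-1$ such pairs. It has error $\mathbf{EST}(T)$ if $\sum_{t\le T}(\hat f_t(a_t)-f(a_t))^2\le\mathbf{EST}(T)$ for every $f$ and every action sequence.
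- A **maximizing algorithm** receives a name $\theta$ and returns a maximizer of $f_\theta$. Ours will always be exact.

**Definition (Explicit family).** A family is *explicit* if there are deterministic $\mathrm{poly}(n)$-time algorithms that recognize its actions and names, compute the rational number $f_\theta(a)$, and maximize $f_\theta$.

## 3 Without explicitness, hardness needs no assumption

The hardness theorem of Brukhim et al. does not require names to be recognizable, and in their class recognizing a name amounts to deciding satisfiability. With that freedom, a counting argument can replace the assumption RP ≠ NP.

**Theorem 1 (Unconditional hardness).** *There is a family with $|\mathcal A_n|=4^n+1$ and $\mathrm{QC}^0_{0,0}(\mathcal F_n)\le1$ for which every learner, even a non-uniform one, needs time $2^{\Omega(n)}$. The family has polynomial-time algorithms for evaluation, consistency, maximization, and online estimation with $\mathbf{EST}(T)\le 1$.*

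*Proof.* The actions are $\star$ and all pairs $(x,w)\in\{0,1\}^n\times\{0,1\}^n$. Fix a map $H:\{0,1\}^n\to\{0,1\}^n$. For each $x$, read as an integer, let $g_x$ equal $x/2^{n+1}$ at $\star$ and $1/2$ elsewhere. Let $f_x$ agree with $g_x$ except that $f_x(x,H(x))=1$. The class consists of all $g_x$, named by $x$, and all $f_x$, named by $(x,H(x))$.

Querying $\star$ and returning $(x,H(x))$ is always optimal. Evaluation and maximization are immediate from a name. For consistency, return the name $(x,w)$ if some action $(x,w)$ has label $1$. Otherwise return $g_x$, where $x$ is read from $\star$ if it was queried and is $0$ if not. Used online, this rule errs at most twice, each time by at most $1/2$.

Suppose a randomized circuit of size $S$ is a learner. Its runs against $g_x$ and $f_x$ agree until it queries or outputs $(x,H(x))$. Simulate it against $g_x$ and fix its coins. We obtain a circuit of size $S'=\mathrm{poly}(S,n)$ that, for at least half of all $x$, prints a list of at most $S'$ strings containing $H(x)$.

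If $S'\le2^{n/2}$ and $H$ is uniformly random, a fixed circuit does this with probability at most $2^{2^n}\cdot2^{-(n/2)2^{n-1}}$. There are $2^{O(n2^{n/2})}$ such circuits. Hence, for large $n$, some $H$ defeats all of them. ∎

## 4 PSPACE-hardness of bandit learning

We now state the main result. Note that BPP ≠ PSPACE follows from RP ≠ NP, and is not known to imply it.

**Theorem 2 (Hardness with one query).** *For every $\gamma\in(0,1)$ there is an explicit family $(\mathcal F_n)$, with description length $L=\Theta(\log|\mathcal F_n|)$, such that for all large $n$*
$$\mathrm{QC}^0_{0,\,1/n}(\mathcal F_n)\le1,$$
*and the following hold.*

1. *If a polynomial-time algorithm learns the family, then $\mathrm{RP}=\mathrm{NP}$.*
2. *If a polynomial-time algorithm with oracle $\mathcal O$ learns the family using at most $L^{1-\gamma}$ queries, then $\mathrm{PSPACE}\subseteq(\Sigma_2^p)^{\mathcal O}$. If $\mathcal O\in\mathrm{PH}$, then $\mathrm{PH}=\mathrm{PSPACE}$. If there is no oracle, then $\mathrm{BPP}=\mathrm{PSPACE}$.*

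*In addition, the family has deterministic polynomial-time algorithms for consistency, maximization, and online estimation with $\mathbf{EST}(T)\le1$.*

**Remark.** Unless PH = PSPACE, part 2 needs both a positive failure probability and at least one query.

A zero-error learner for a finite class can be made deterministic. For constant $q$, the existence of a deterministic $q$-query strategy from a given history is a $\Sigma^p_{2q+2}$ statement, so an oracle in PH finds its moves.

If no queries are needed, Hoeffding's inequality gives a list of $\mathrm{poly}(n)$ actions whose random element fails with probability at most $\delta+1/n$ on every function. A $\Sigma_2^p$ oracle finds such a list.

### Proof of Theorem 2

Throughout, $n$ is sufficiently large. We first turn an interactive proof into a collection of small prediction tests, and then pack many tests into each reward function.

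**Interactive proofs as trees.** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $2^{-n}$ (Lund et al., 1992; Shamir, 1992). Apply this to the assertions "the quantified Boolean formula $x\in\{0,1\}^n$ has truth value $b$", and send messages one bit at a time.

For each pair $(x,b)$ we obtain a complete binary tree of depth $D=\mathrm{poly}(n)$ with root $o_{x,b}$. Its levels alternate between *prover nodes* and *coin nodes*, and its *accepting leaves* are recognizable in polynomial time. Define $\mathrm{val}$ to be $1$ at accepting leaves, $0$ at other leaves, the maximum over the children at a prover node, and the average over the children at a coin node. Then
$$\mathrm{val}(o_{x,b})=1\ \text{ if $b$ is the truth value of $x$},\qquad \mathrm{val}(o_{x,b})\le2^{-n}\ \text{ otherwise}.$$

Encode the nodes of all these trees as $m$-bit strings beginning with $0$, where $n<m\le\mathrm{poly}(n)$. Strings beginning with $1$ are reserved for ordinary Boolean formulas with $n$-bit descriptions and at most $n$ variables. Set
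$$\eta=\frac1{48(D+1)}.$$

**Tests.** A *predictor* is a map $p:\{0,1\}^m\to[0,1]$ that equals $1$ at every accepting leaf. Its accuracy on a labeled node $(u,s)$ is $p(u)$ if $s=1$ and $1-p(u)$ if $s=0$.

A *test* is a multiset of four labeled nodes of one of the three forms below. The accuracy of $p$ on a test is its average accuracy on the four members.

| One test for each | Members | Accuracy of $p$ |
|---|---|---|
| prover node $u$ and child $u'$ | $(u,1),(u,1),(u',0),(u',0)$ | $\frac12+\frac12\big(p(u)-p(u')\big)$ |
| coin node $u$ with children $u',u''$ | $(u,1),(u,1),(u',0),(u'',0)$ | $\frac12+\frac12\big(p(u)-\frac{p(u')+p(u'')}2\big)$ |
| $x\in\{0,1\}^n$ | two copies each of $(o_{x,0},0)$ and $(o_{x,1},0)$ | $\frac12+\frac12\big(1-p(o_{x,0})-p(o_{x,1})\big)$ |

**Lemma 3.** *The predictor $\mathrm{val}$ has accuracy at least $1/2-\eta$ on every test. Conversely, suppose a predictor $p$ has accuracy at least $1/2-6\eta$ on every test. If $x$ has truth value $b$, then $p(o_{x,b})\ge3/4$ and $p(o_{x,1-b})\le1/4$.*

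*Proof.* The first claim follows from the table, since $2^{-n}\le\eta$.

For the second, the first two rows show that $p(u)$ is at least the maximum, respectively the average, of $p$ over the children of $u$, minus $12\eta$. At leaves we have $p\ge\mathrm{val}$. By induction on height, $p(o_{x,b})\ge1-12\eta D\ge 3/4$. The third row gives $p(o_{x,0})+p(o_{x,1})\le1+12\eta$, so $p(o_{x,1-b})\le12\eta(D+1)=1/4$. ∎

**The class.** Let $d=\lceil5/\gamma\rceil$, and let $K$ be the least power of two with $K\ge nm/\eta^2$. Put $Z=\mathbb F_K^d$ and $N=|Z|=K^d$, which is polynomial in $n$. A *line* is a sequence $\ell=(z_0+\lambda z_1)_{\lambda\in\mathbb F_K}$ with $z_0,z_1\in Z$ and $z_1\neq0$. There are at most $K^{2d}$ lines.

There are three kinds of actions:

- a *probe* $\ell$, for each line $\ell$;
- a *guess* $(\ell,y)$, for each line $\ell$ and each $y=(y_z)_{z\in\ell}\in\{0,1\}^K$;
- an *assignment* $(\phi,w)$, for each Boolean formula $\phi$ as above and each $w\in\{0,1\}^n$.

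A *table* is any array $\mathbf u=(u_z)_{z\in Z}$ of $m$-bit strings. The class $\mathcal F_n$ contains three kinds of functions.

*Null functions.* For every table $\mathbf u$ there is a function $g_{\mathbf u}$, named by $\mathbf u$. Its value at a probe $\ell$ is $I/(2N\cdot2^{Km})$, where $I$ is the integer obtained by concatenating $(u_z)_{z\in\ell}$. Its value at every other action is $1/2$.

*Formula functions.* For every satisfiable $\phi$ there is a function $f_\phi$, named by any pair $(\phi,w)$ in which $w$ satisfies $\phi$. Let $\mathbf u^\phi$ be the table with all entries equal to $\phi$. Then $f_\phi$ agrees with $g_{\mathbf u^\phi}$, except that it equals $1$ at all actions $(\phi,w')$ in which $w'$ satisfies $\phi$.

*Game functions.* A name $\theta$ of this kind consists of a table $\mathbf u$, labels $\mathbf s\in\{0,1\}^Z$, and a partition of $Z$ into *blocks* of size four. We require that in each block the four pairs $(u_z,s_z)$ form a test.

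Call a bit vector $y$ *admissible* if $y_z=1$ whenever $u_z$ is an accepting leaf. A guess $(\ell,y)$ *passes* if $y$ is admissible and
$$|\{z\in\ell:y_z=s_z\}|\ge(1/2-2\eta)K.$$
The function $f_\theta$ agrees with $g_{\mathbf u}$ except at passing guesses, where it equals $3/4+\theta/2^{L+2}$. Here $\theta$ is read as an integer below $2^L$.

Thus a probe reveals the nodes on a line, but reveals neither their labels nor their blocks. Names can be padded to a common length $L=\Theta(Nm)=\Theta(\log|\mathcal F_n|)$. In particular,
$$K^d\le L\le K^{d+1},\qquad\text{and so}\qquad L^{1-\gamma}\le t:=K^{d-4}.\tag{1}$$
For every function in the class, each action that is not optimal is suboptimal by at least $1/4$.

**Query complexity one.** Probe a uniformly random line $\ell$ and proceed according to the entries found.

- If they all equal a satisfiable formula $\phi$, output $(\phi,w)$ for a satisfying $w$.
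- If they are all nodes, output $(\ell,y)$ with independent $y_z\sim\mathrm{Bernoulli}(\mathrm{val}(u_z))$.
- Otherwise, output any guess.

For null functions and formula functions the output is always optimal.

Consider a game function. The vector $y$ is admissible. Let $r_z$ be the accuracy of $\mathrm{val}$ on $(u_z,s_z)$. The blocks are tests, so the average of $r_z$ over $Z$ is at least $1/2-\eta$ by Lemma 3.

Any two positions of a random line hold a uniformly random pair of distinct points. The $K$ indicators of $y_z=s_z$ along the line therefore have mean at least $1/2-\eta$ and nonpositive pairwise covariances. By Chebyshev's inequality, the guess fails to pass with probability at most $1/(4K\eta^2)\le1/n$.

**Hardness for arbitrary learners.** Let $B$ learn the family in polynomial time. Given $\phi$, simulate $B$ against $g_{\mathbf u^\phi}$. Accept if $B$ queries or outputs an action $(\phi,w)$ in which $w$ satisfies $\phi$.

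An unsatisfiable formula is never accepted. If $\phi$ is satisfiable, the simulation coincides with a run against $f_\phi$ up to the first such action. That run outputs such an action with probability at least $1/2$. Hence SAT is in RP, which proves part 1.

**Hardness for learners with few queries.** Now let $B$ be a polynomial-time learner with oracle $\mathcal O$ that makes at most $L^{1-\gamma}\le t$ queries. In what follows, circuits may contain $\mathcal O$-gates. The following lemma is proved in Appendix A.

**Lemma 4.** *There is a polynomial $S(n)$ such that, for every distribution $\mu$ on tests, some $\{0,1\}$-valued predictor of circuit size at most $S(n)$ has expected accuracy at least $1/2-5\eta$ under $\mu$.*

By the minimax theorem, some distribution over these circuits has expected accuracy at least $1/2-5\eta$ on every test. There are at most $2^{4(m+1)}$ tests. By Hoeffding's inequality and a union bound, there is therefore a list of $O(m/\eta^2)$ such circuits whose average has accuracy at least $1/2-6\eta$ on every test.

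By Lemma 3, a quantified formula $x$ is true if and only if there *exists* a list of this size whose average $p$ satisfies the following:

- $p(o_{x,1})\ge3/4$;
- $p(u)=1$ *for all* accepting leaves $u$;
- $p$ has accuracy at least $1/2-6\eta$ *for all* tests.

This is a $(\Sigma_2^p)^{\mathcal O}$ predicate, so $\mathrm{PSPACE}\subseteq(\Sigma_2^p)^{\mathcal O}$. If $\mathcal O\in\mathrm{PH}$, the right side is contained in PH.

If there is no oracle, part 1 also gives $\mathrm{NP}\subseteq\mathrm{BPP}$. This implies $\mathrm{PH}\subseteq\mathrm{BPP}$ (Zachos, 1988), and hence BPP = PSPACE. Part 2 follows.

Explicitness and the three efficient procedures are verified in Lemma 9 in the appendix. ∎

## 5 The assumptions and the exponent cannot be improved

The next theorem applies to every explicit family. Its proof is in Appendix B.

**Theorem 5 (Matching upper bounds).** *Let $(\mathcal F_n)$ be explicit with description length $L$. Fix a rational $\epsilon\ge0$ and let $\delta=\delta(n)\le1/2$. Suppose $\mathrm{QC}^0_{\epsilon,\delta}(\mathcal F_n)\le q$, where $1\le q\le\mathrm{poly}(n)$ is computable in time $\mathrm{poly}(n)$.*

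1. *With an NP oracle, a polynomial-time algorithm finds an $\epsilon$-optimal action with probability $1-2^{-\Omega(n)}$ using $O(qL)$ queries. If $\mathrm{RP}=\mathrm{NP}$, the oracle is unnecessary.*
2. *With a PSPACE oracle, a polynomial-time algorithm finds an $\epsilon$-optimal action with probability at least $1-\delta-1/n$ using $q$ queries. If $\mathrm{BPP}=\mathrm{PSPACE}$, the oracle is unnecessary.*

Applying this with $q=1$ to the family of Theorem 2 gives both equivalences in the table of Section 1. It also shows that part 2 of Theorem 2 cannot be extended to all learners with $O(L)$ queries, unless PH = PSPACE.

## 6 Noise and regret

### 6.1 The noisy setting

The construction uses precise rewards only to return many bits at once. Spreading those bits over separate actions gives a version that tolerates noise. We use the usual bit model, in which a learner reads as many bits of each reward as its running time permits.

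**Corollary 6.** *Fix $\gamma\in(0,1)$ and a rational $\sigma>0$. There is an explicit family with $\mathrm{QC}^\sigma_{0,\,2/n}(\mathcal F_n)\le L^\gamma$ for all large $n$, such that parts 1 and 2 of Theorem 2 hold for all learners that succeed with probability at least $3/4$ under this noise.*

*Proof.* Replace each probe $\ell$ by $Km$ actions, one for each bit of $(u_z)_{z\in\ell}$, with value equal to that bit divided by $4$. Keep the names and all other values. The family remains explicit.

With $O((1+\sigma^2)\log K)$ queries per bit, we recover the entries of a line with probability at least $1-1/n$. The one-query algorithm can thus be simulated with at most $K^3\le L^\gamma$ queries.

Conversely, a query to the new class can be simulated by one query to the original class, followed by the addition of Gaussian noise. The bits that the learner reads can be sampled in polynomial time with total variation error $2^{-n}$. The two classes have the same $1/10$-optimal actions, so Theorem 2 applies. ∎

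### 6.2 Regret

Return to the noise-free setting. The regret over $T$ rounds is $\sum_{i\le T}(\max f-f(a_i))$.

**Corollary 7.** *For the family of Theorem 2 and horizon $T=\lfloor L^{1-\gamma}\rfloor$, some algorithm has expected regret $O_\gamma(1)$ on every function. Unless $\mathrm{PH}=\mathrm{PSPACE}$, no polynomial-time algorithm with an oracle in PH has expected regret at most $T/8$ on every function for all large $n$.*

*Proof.* Choose a constant $c$ with $T\le n^c$. Run the one-query algorithm $c$ times independently, play each output once, and then keep playing the best of them. The expected regret is at most $2c+Tn^{-c}\le2c+1$.

A run that never plays an optimal action has regret at least $T/4$. An algorithm with expected regret at most $T/8$ therefore plays an optimal action with probability at least $1/2$. Returning its best observed action gives a learner to which Theorem 2 applies. ∎

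## 7 Conclusion

For explicit classes, small query complexity leads to two different computational problems. Learning with polynomially many queries is as hard as NP. Learning with close to the optimal number is as hard as PSPACE, even if the optimum is one and the standard learning procedures are efficient. Unless PH = PSPACE, any general method built from primitives in the polynomial hierarchy must lose a factor of nearly $\log|\mathcal F|$ on some class.

Our lower bound is $L^{1-\gamma}$ for every fixed $\gamma$, while the upper bound is $O(L)$. We leave open whether an NP oracle always permits $o(L)$ queries when the query complexity is bounded.

## References

- K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT, 2011.
- M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 2000.
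- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. COLT, 2025. arXiv:2506.14746.
- N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 1996.
- U. Feige, J. Kilian. Making games short. STOC, 1997.
- Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
- P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
- S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. ALT, 2025.
- S. Hanneke, L. Yang. Bandit learnability can be undecidable. COLT, 2023.
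- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins. How many queries are needed to learn? *JACM*, 1996.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.
- R. Impagliazzo, R. Jaiswal, V. Kabanets. Chernoff-type direct product theorems. *Journal of Cryptology*, 2009.
- T. Ito, H. Kobayashi, K. Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. CCC, 2009.
- V. Kosoy, V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
- B. Loff, A. Milovanov. The hardness of decision tree complexity. STACS, 2025.
- C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.
- C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC, 2025.
- C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.
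- H. Qin, C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.
- A. Shamir. IP = PSPACE. *JACM*, 1992.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
- S. Zachos. Probabilistic quantifiers and games. *JCSS*, 1988.

## Appendix A Missing proofs of Section 4

### A.1 A direct product lemma

The following lemma converts a circuit that occasionally predicts many labels well into a circuit that predicts one label well on average.

**Lemma 8.** *Let $(u_1,s_1),\dots,(u_k,s_k)$ be independent draws from a distribution $\nu$ on labeled nodes. Say that a circuit $A$ wins if $y=A(u_1,\dots,u_k)$ is admissible and $y_j=s_j$ for at least $\lambda k$ indices $j$. Suppose $A$ has size $S$ and wins with probability at least $\rho>2e^{-2\eta^2k}$. Then some $\{0,1\}$-valued predictor $C$ of circuit size $\mathrm{poly}(S,n,k,1/\rho,1/\eta)$ satisfies*
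$$\Pr_\nu[C(u)=s]\ge\lambda-2\eta.$$

*Proof.* Let $g(u)=\Pr_\nu[s=1\mid u]$ and $\beta=1/\lceil\max\{2k/\rho,1/\eta\}\rceil$. Let $\Phi$ be the indicator that $A$ wins, viewed as a function of all $k$ pairs.

Let $\mathcal D$ consist of the functions
$$u\mapsto\Phi(\dots,(u,1),\dots)-\Phi(\dots,(u,0),\dots)$$
obtained by choosing one coordinate and fixing the other $k-1$ pairs. They take values in $\{-1,0,1\}$ and have circuit size $O(S)+\mathrm{poly}(n,k)$.

For a function $h:\{0,1\}^m\to[0,1]$, let $C_h(u)=1$ if $u$ is an accepting leaf or $h(u)\ge1/2$, and let $C_h(u)=0$ otherwise.

*Simulating the labels.* We construct $h$ such that
$$\big|\mathbb E[\psi(u)(g(u)-h(u))]\big|\le\beta\qquad\text{for all }\psi\in\mathcal D\cup\{2C_h-1\}.\tag{2}$$
Start with $h=0$. While some $\psi$ violates (2), replace $h$ by $h\pm\beta\psi$ clipped to $[0,1]$, using the sign of the expectation. Clipping does not increase the distance to $g$. Each update therefore lowers $\mathbb E(g-h)^2$ by at least $2\beta^2-\beta^2=\beta^2$, and there are at most $\beta^{-2}$ updates.

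The values of $h$ are multiples of $\beta$. An update appends either a circuit from $\mathcal D$ or a computation of $C_h$ from the already computed value of $h$, followed by some arithmetic. The size thus grows additively, and the final $h$ and $C:=C_h$ have the claimed size.

*Replacing the labels.* Given the nodes, draw $\tilde s_j\sim\mathrm{Bernoulli}(h(u_j))$ independently. Replace $s_j$ by $\tilde s_j$ one coordinate at a time. Conditional on the other coordinates, one replacement changes $\mathbb E\Phi$ by $\pm\mathbb E[\psi(g-h)]$ for some $\psi\in\mathcal D$. By (2), $A$ wins against the simulated labels with probability at least $\rho-k\beta\ge\rho/2$.

*Comparing with $C$.* Condition on $u_1,\dots,u_k$, and suppose $y$ is admissible. The events $y_j=\tilde s_j$ are independent. Each is at most as likely as $C(u_j)=\tilde s_j$, because $y_j=C(u_j)$ at accepting leaves and $C$ selects a likeliest label elsewhere.

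Write $\bar r=\Pr[C(u_1)=\tilde s_1]$. Averaging over the nodes gives
$$\Pr[\mathrm{Binomial}(k,\bar r)\ge\lambda k]\ge\rho/2>e^{-2\eta^2k}.$$
Hoeffding's inequality now forces $\bar r\ge\lambda-\eta$. Finally, by (2),
$$\Pr_\nu[C(u)=s]=\bar r+\mathbb E[(2C-1)(g-h)]\ge\lambda-\eta-\beta\ge\lambda-2\eta.\qquad∎$$

### A.2 Proof of Lemma 4

Fix $\mu$. Let $\nu$ be the law of a uniformly random member of a test drawn from $\mu$. The expected accuracy of a Boolean predictor $C$ under $\mu$ is exactly $\Pr_\nu[C(u)=s]$.

**A random game function.** Partition $Z$ uniformly at random into blocks of size four. Independently for each block, draw a test from $\mu$ and place its members in the block in uniformly random order. This defines $\mathbf u$, $\mathbf s$ and a game function $f_\theta$.

Run $B$ against the *null* function $g_{\mathbf u}$. List its queries and then its output as $a_1,\dots,a_{t+1}$, repeating the output if necessary. If no $a_i$ is a passing guess, then the run against $f_\theta$ with the same coins is identical and fails. Hence
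$$\Pr[\text{some }a_i\text{ is a passing guess}]\ge1/2.\tag{3}$$

Call a point *touched* if it lies on the line of a probe or guess among the $a_i$. Call it *exposed* if another point of its block is touched.

**Every line has few exposed points.** We claim that with probability at least $1-1/K$, every line contains at most $4d$ exposed points.

We can generate the same experiment in a different order. First fix the coins of $B$ and draw $N/4$ tests, whose members occupy $N$ slots. Then choose a uniformly random bijection from $Z$ to the slots.

Fix a line $\ell$. Reveal the bijection one point at a time, first on $\ell$ and then on the remaining touched points in the order in which the run reaches them. The next point to be revealed is determined by what is already known, so its image is uniform among the unused slots. At most $(t+2)K\le N/2$ points are revealed.

Call a step a *collision* if the new point lands in a block that already contains a revealed point of $\ell$. Given the past, a step is a collision with probability at most $3K/(N/2)=6K/N$. A union bound over sets of $2d+1$ steps, with $t=K^{d-4}$ and $N=K^d$, gives
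$$\Pr[\text{at least }2d+1\text{ collisions}]\le\Big(\frac{6(t+2)K^2}{N}\Big)^{2d+1}\le K^{-(2d+1)}.$$

A block containing an exposed point of $\ell$ has $j\ge2$ revealed points, the first of which lies on $\ell$. It accounts for $j-1\ge j/2$ collisions and for at most $j$ exposed points of $\ell$. So if there are at most $2d$ collisions, then $\ell$ has at most $4d$ exposed points. A union bound over the at most $K^{2d}$ lines proves the claim.

**Isolating independent examples.** Put $k=K-4d$. For an index $i$, a line $\ell$ and a set $J\subseteq\ell$ of size $k$, let $E(i,\ell,J)$ be the event that $a_i$ is a passing guess on $\ell$ and no point of $J$ is exposed.

By (3) and the claim, the union of these events has probability at least $1/4$. Their number is at most $(t+1)K^{2d}K^{4d}\le K^{7d}$. Hence one of them, $E=E(i,\ell,J)$, has probability at least
$$\rho:=\tfrac14K^{-7d}.$$

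By averaging, fix the partition, the coins of $B$, and the contents of all blocks disjoint from $J$, so that $E$ still has conditional probability at least $\rho$. On $E$ every point of $\ell$ is touched. Since $E$ has positive conditional probability, each block that meets $J$ contains exactly one point of $\ell$. The pairs $(u_z,s_z)_{z\in J}$ are therefore independent with law $\nu$. Here we have conditioned only on the fixed data, and not on $E$.

**The circuit.** Define a circuit $A$ with input $(u_z)_{z\in J}$. It forms a table $\mathbf u'$ that has these entries on $J$, the fixed entries on blocks disjoint from $J$, and $0^m$ at all remaining points. It runs $B$ against $g_{\mathbf u'}$ with the fixed coins. If the $i$-th action is a guess $(\ell,y)$, it outputs $(y_z)_{z\in J}$. Otherwise it outputs zeros. The size of $A$ is bounded by a polynomial in $n$ that does not depend on $\mu$.

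On $E$, the run against $g_{\mathbf u}$ touches none of the points that were set to $0^m$. The runs against $g_{\mathbf u}$ and $g_{\mathbf u'}$ then coincide. So with probability at least $\rho$, the output of $A$ is admissible, and the number of points of $J$ at which it agrees with $\mathbf s$ is at least
$$(1/2-2\eta)K-4d\ge(1/2-3\eta)k.$$

The quantity $\rho$ is inverse polynomial in $n$, whereas $e^{-2\eta^2k}\le e^{-\eta^2K}\le e^{-n}$. Lemma 8 with $\lambda=1/2-3\eta$ gives a predictor of polynomial size and accuracy at least $1/2-5\eta$. ∎

### A.3 The efficient procedures

**Lemma 9.** *The family of Theorem 2 is explicit. It has deterministic polynomial-time algorithms for consistency and for online estimation with $\mathbf{EST}(T)\le1$.*

*Proof.* **Recognition and evaluation.** Checking a name requires checking either one assignment or $N/4$ tests. Evaluation requires reading one line of the table or checking one assignment.

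**Maximization.** For a null function, return any guess. For a formula function, return the assignment in its name. For a game function, the best admissible guess on a line has $y_z=1$ at accepting leaves and $y_z=s_z$ elsewhere. Try this guess on each of the polynomially many lines. One of them passes, by the analysis of the one-query algorithm.

**Consistency.** If an action $(\phi,w)$ has label $1$, return the name $(\phi,w)$. If some label lies in $[3/4,1)$, decode $\theta$ from it and return $\theta$. In both cases the returned function is the target.

Otherwise every label of a guess or assignment is $1/2$. Return $g_{\mathbf u}$, where $\mathbf u$ contains the entries revealed by the probes and is $0^m$ elsewhere.

**Online estimation.** Run the consistency algorithm on the history. The first label above $1/2$ costs at most $1/4$, and all later predictions are exact. Before that label, an error occurs only at a probe that reveals a new point of $Z$. There are at most $N$ such probes, and each costs at most $(2N)^{-2}$. The total is at most $1$. ∎

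## Appendix B Missing proof of Section 5

*Proof of Theorem 5.* **Part 1.** Say that a pair $(a,r)$ *eliminates* a name $\theta$ if $f_\theta(a)\ne r$ or $r\ge\max f_\theta-\epsilon$. Put $\alpha=1/(2(q+1))$. We claim that for every nonempty multiset of names there is an action $a$ such that, for every $r$, the pair $(a,r)$ eliminates at least an $\alpha$ fraction of the multiset.

For each $a$, let $g(a)$ be a value that eliminates the fewest names. Run a $q$-query learner for $\mathcal F_n$ with answers given by $g$, forcing it to output an action after at most $q$ queries. Fix $\theta$, and fix coins on which the learner succeeds against $f_\theta$. Either some answer differs from $f_\theta$, or the output is $\epsilon$-optimal for $f_\theta$. In both cases one of the at most $q+1$ pairs $(a,g(a))$, including the one for the output, eliminates $\theta$. This happens with probability at least $1/2$. Averaging over the multiset and over the pairs proves the claim.

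The algorithm maintains the set $V$ of names not eliminated by its observations. Membership in $V$ is decidable in polynomial time. With an NP oracle, one can test such a set for emptiness and sample from it uniformly in randomized polynomial time, with exponentially small failure probability (Bellare et al., 2000).

While $V$ is nonempty, draw $O((\log|\mathcal A_n|+n)/\alpha^2)$ names from it. Use the oracle to find an action satisfying the claim for this sample, and query that action. The condition can be checked in polynomial time, because only the values $r$ taken by sampled functions need to be examined.

For each action, fix a value that eliminates the fewest members of $V$. Apply Hoeffding's inequality to these pairs and take a union bound over actions. With probability at least $1-2^{-n}$, the selected action eliminates at least an $\alpha/2$ fraction of $V$, whatever the answer.

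Stop after $\lceil 2(L+1)/\alpha\rceil=O(qL)$ rounds. With probability $1-2^{-\Omega(n)}$, the set $V$ is then empty. A name of the target agrees with every answer, so it can have been eliminated only by an $\epsilon$-optimal query. Output the queried action with the largest reward.

**Part 2.** Let $\beta=1/(4n)$, and let $M$ be the least power of two with $M\ge16n^2L$. Define deterministic $q$-query strategies $P_1,\dots,P_M$ in turn. At stage $i$, give a name $\theta$ the weight $(1-\beta)^{c_i(\theta)}$, where $c_i(\theta)$ counts the strategies among $P_1,\dots,P_{i-1}$ that succeed on $f_\theta$. Let $P_i$ maximize the total weight of the names on which it succeeds. It is obtained by backward induction, with ties broken lexicographically.

By averaging over the coins of an optimal learner, $P_i$ succeeds on at least a $1-\delta$ fraction of the weight. The total weight therefore shrinks by a factor of at most $1-\beta(1-\delta)$ at each stage. For every $\theta$,
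$$(1-\beta)^{c_{M+1}(\theta)}\le2^Le^{-\beta(1-\delta)M}.$$
Since $-\ln(1-\beta)\le\beta/(1-\beta)$, this gives
$$\frac{c_{M+1}(\theta)}M\ge1-\delta-\beta-\frac L{\beta M}\ge1-\delta-\frac1{2n}.$$
The learner draws $i$ uniformly from $\{1,\dots,M\}$ and follows $P_i$.

It remains to compute the moves of $P_i$ in polynomial space. Given subroutines for $P_1,\dots,P_{i-1}$, backward induction has depth $O(q)$ and enumerates actions, rewards and names of polynomial length. All weights and their sums are rationals with polynomially many bits. The space used outside the subroutines is thus bounded by one polynomial for all $i$. The recursion has depth at most $M$, so the total space is polynomial, and a PSPACE oracle supplies the moves.

Finally, if RP = NP in part 1, or BPP = PSPACE in part 2, each oracle call can be replaced by a randomized polynomial-time computation. The total added error can be made at most $2^{-n}$. ∎
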